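# Identifying Causal Effects from a Lag Graph Is Equivalent to Polynomial Identity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal assumptions about time series are commonly recorded in a graph that lists which series affects which, at which lags, and which pairs are confounded. Known graphical criteria for identifying effects from such a graph are only sufficient. We determine the complexity of a complete test. For linear models with arbitrary stationary confounding, we show that identifiability is characterized by a controllability matrix. This gives a complete randomized polynomial-time test. We then prove that, up to monomial substitutions and factors, the determinant of this matrix can be any polynomial computed by a small algebraic branching program. This already happens with one instrument, one treatment and one outcome. Generic identifiability is therefore polynomial-time equivalent to identity testing for symbolic determinants. Identifiability for all nonzero coefficient values is complete for the universal theory of the reals. The same classifications hold for structural output controllability, whose graph-theoretic characterization has been open since the work of Murota and Poljak in 1990.

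## 1 Introduction

Before a causal effect is estimated, one has to know whether the assumptions determine it. For static linear models, instrumental variable (IV) methods answer this question with a graph. Instruments identify a set of effects if they reach the treatments along disjoint paths (Brito & Pearl, 2002), and a maximum flow computation finds such paths.

In time series, every lag of an instrument is a potential instrument. Consider the effect of crop prices on migration, with rainfall as the instrument. Rainfall moves prices at some lags, and prices move migration at others. At a third set of lags rainfall may act on migration directly, for instance through floods. One would like to read off from these three sets whether the price effects are identified. Counting disjoint paths in the time-unrolled graph can give the wrong answer, because stationarity repeats each coefficient at every time step.

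Control theory faces the same obstacle. A graph condition decides whether inputs can steer all nodes of a linear network (Lin, 1974). For a prescribed subset of nodes, Murota and Poljak (1990) obtained only bounds. An exact criterion for this *structural output controllability* has remained open (Commault et al., 2020; Zhang et al., 2025).

We settle the complexity of both problems by proving them equivalent to polynomial identity testing (PIT). Our **contributions** are the following:

- We characterize the identifiable coefficients of any lag graph by a rank condition, which is decidable in randomized polynomial time (Proposition 1).
- We show that the rank condition of a three-variable IV model can encode an arbitrary algebraic branching program (Theorem 2).
- We deduce that generic identifiability and structural output controllability are each equivalent to PIT (Theorem 3, Corollary 4).
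- We give a deterministic polynomial-time test for recursive models with a bounded number of regressors (Proposition 5).
- We prove that both problems become $\forall\mathbb R$-complete when all nonzero coefficient values must be covered (Theorem 6).

## 2 Graphical Criteria for Identification and Control

**Static models.** Trek separation gives the generic rank of every covariance submatrix (Sullivant et al., 2010). The half-trek criterion and its extensions are sufficient for identifiability (Foygel et al., 2012; Hochsprung et al., 2026). Tramontano et al. (2024) give a complete flow criterion under non-Gaussian noise. Gupta and Bläser (2024) use identity testing as a subroutine for tree-shaped models. Dörfler et al. (2024) prove $\forall\mathbb R$-hardness when a numerical covariance matrix is part of the input. Our input is a graph alone.

**Time series.** Rank conditions for dynamic equations with stationary disturbances are classical (Hatanaka, 1975). Thams et al. (2024) study lagged instruments in vector autoregressions (VARs). Pennig et al. (2026) express the information in an instrument's whole path as a controllability condition in continuous time. Proposition 1 follows this line of work. Reiter et al. (2024) and Hochsprung et al. (2025) give sufficient graphical conditions for VARs with hidden component series.

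**Output controllability.** Exact criteria exist for directed trees with one input (Gao et al., 2014) and for generically diagonalizable systems (Zhang et al., 2025). Minimizing the number of inputs is NP-hard (Czeizler et al., 2018), but this does not determine the complexity of checking a given system. Controllability for all nonzero weights has a graphical characterization (Mayeda & Yamada, 1979). For its output version, sufficient conditions are known (Shali et al., 2021).

## 3 Preliminaries

**Setup.** A *lag graph* has vertices $V=\{1,\dots,n\}$, directed edges $(u,v,\ell)$ with lags $0\le\ell\le p$, and bidirected edges. The edges of lag zero form an acyclic graph. Write $u\sim v$ if $u=v$ or $u\leftrightarrow v$. The model is

$$X_v(t)=\sum_{(u,v,\ell)}a_{u,v,\ell}\,X_u(t-\ell)+N_v(t),\qquad t\in\mathbb Z. \tag{1}$$

Put $A(z)_{vu}=\sum_\ell a_{u,v,\ell}z^\ell$ and $H=(I-A)^{-1}$. We require $A$ to be *stable*, meaning that $\det(I-A(z))\ne0$ for $|z|\le1$.

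The noise is a centered stationary Gaussian process with absolutely summable autocovariances. Its spectrum $\Omega(z)=\sum_h\operatorname{Cov}(N(t+h),N(t))z^h$ is positive definite on the unit circle, and $\Omega_{uv}=0$ whenever $u\not\sim v$. Bidirected edges thus stand for confounding with unrestricted memory.

**Data.** We observe $X$, whose law is determined by its spectrum $S=H\Omega H^*$. A stable $A'$ on the same graph is *compatible* with $S$ if it produces $S$ together with some admissible noise. A coefficient is *identified* if it has the same value in all compatible $A'$.

**Objective.** Call $\Omega$ *regular* if the functions $z^h\Omega_{uv}(z)$, over ordered pairs $u\sim v$ and $|h|\le np$, are linearly independent. Regular spectra are open and dense (Appendix A). The equation of a series $j$ is

- *generically identifiable* if its coefficients are identified for every regular $\Omega$ and every stable $A$ outside a proper algebraic set;
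- *strongly identifiable* if they are identified for every regular $\Omega$ and every stable $A$ whose edge coefficients are all nonzero.

We want to decide these properties from the graph and $j$. Lags are written in unary.

**Output controllability.** Consider $x(t+1)=Fx(t)+Bu(t)$ with output $Gx(t)$ and $n$ states, where only the zero patterns of $F,B,G$ are given. The system is output controllable if $G[B,FB,\dots,F^{n-1}B]$ has full row rank. The pattern is *structurally* output controllable if this holds generically. It is *strongly* output controllable if this holds for all nonzero values of the free entries.

**Identity testing.** An *algebraic branching program* is a directed acyclic multigraph with distinct vertices $s,t$ and edge labels in $\{1,-1,x_1,\dots,x_k\}$. It computes the sum $f$, over all $s$–$t$ paths, of the product of the labels. By PIT we mean the problem of deciding whether $f\not\equiv0$.

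Branching programs and symbolic determinants can be converted into each other in polynomial time (Valiant, 1979; Mahajan & Vinay, 1997). PIT is therefore Edmonds' (1967) problem. Random evaluation solves it (Schwartz, 1980), and no deterministic polynomial-time algorithm is known.

## 4 Moment Conditions and Controllability

Under a candidate $A'$, the residual process has spectrum $(I-A')S(I-A')^*$. For stable $A'$, this is positive definite with summable coefficients. Hence $A'$ is compatible exactly when

$$\big[(I-A')S(I-A')^*\big]_{jk}=0\qquad\text{for all }j\not\sim k. \tag{2}$$

These moment conditions are quadratic in $A'$. We show that they reduce to linear conditions on each equation separately. Define

$$\mathcal I_j=\{u:\ u\sim k\text{ for some }k\not\sim j\}.$$

The same sibling condition appears in Tramontano et al. (2024). Here diversity of the spectra takes the place of non-Gaussianity, as in second-order source separation (Belouchrani et al., 1997).

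Let $\mathcal K_j(A)$ have one row for each edge $(u,j,\ell)$ and one column for each pair $(w,h)\in\mathcal I_j\times\{0,\dots,np\}$. Its entry is the coefficient of $z^h$ in $z^\ell H_{uw}(z)$. If all lags equal one, then apart from zero columns this is the output controllability matrix from $\mathcal I_j$ to the parents of $j$.

**Proposition 1 (Complete rank condition).** *Let $\Omega$ be regular. A stable $A'$ is compatible if and only if, for every $j$, the vector $\delta_j$ of differences $a'_e-a_e$ over the edges into $j$ satisfies $\delta_j^\top\mathcal K_j(A)=0$. In particular, $a_e$ is identified if and only if row $e$ is not a linear combination of the other rows.*

*Proof.* Put $W=(I-A')H=I-(A'-A)H$. Condition (2) reads

$$\sum_{u\sim v}W_{ju}(z)\,W_{kv}(1/z)\,\Omega_{uv}(z)=0\qquad(j\not\sim k). \tag{3}$$

We claim that this is equivalent to

$$W_{ju}\equiv0\qquad\text{for all }j\text{ and all }u\in\mathcal I_j. \tag{4}$$

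Assume (3), and let $\Delta=\det(I-A)$. The entries of $\Delta W$ are polynomials of degree at most $np$. Multiply (3) by $\Delta(z)\Delta(1/z)$. Regularity then gives $W_{ju}(z)W_{kv}(1/z)\equiv0$ for each pair $u\sim v$. The matrix $W(0)$ is unitriangular in a topological order of the lag-zero edges, so $W_{kk}\not\equiv0$. Taking $v=k$ yields (4).

Conversely, assume (4) and suppose that a term of (3) is nonzero. Then $u\sim v$, $u\notin\mathcal I_j$ and $v\notin\mathcal I_k$. The first two facts give $v\sim j$. Together with the third, this gives $j\sim k$, a contradiction.

Since $j\notin\mathcal I_j$, condition (4) says that $[(A'-A)H]_{jw}\equiv0$ for $w\in\mathcal I_j$. This function is a polynomial of degree at most $np$ divided by $\Delta$, and $\Delta(0)=1$. It vanishes exactly when its Taylor coefficients up to order $np$ vanish, which is the condition $\delta_j^\top\mathcal K_j=0$. The last assertion follows because stability is an open condition. ∎

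**Estimation.** Every identified coefficient can be estimated consistently. Let $\widehat m_{jk}(h;A')$ be the coefficient of $z^h$ in (2), computed from sample autocovariances. Minimize $\sum_{j\not\sim k}\sum_h2^{-|h|}\widehat m_{jk}(h;A')^2$ over a compact set of stable candidates containing $A$.

By ergodicity, the sample autocovariances almost surely converge and are uniformly bounded. The criterion therefore converges uniformly to a continuous function whose zeros are the compatible candidates. Every limit point of the minimizers is thus compatible.

**The IV triangle.** Let $R,C,D$ be finite sets of lags with $|R|=|C|$, and put $E=(R+D)\setminus C$. The *triangle* has an instrument $Z$, a treatment $X$, an outcome $Y$, and the single bidirected edge $X\leftrightarrow Y$:

$$X(t)=\sum_{d\in D}a_dZ(t-d)+N_X(t),$$

$$Y(t)=\sum_{r\in R}\beta_rX(t-r)+\sum_{h\in E}\gamma_hZ(t-h)+N_Y(t).$$

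The lags in $C$ are excluded from the outcome equation, and $\mathcal I_Y=\{Z\}$.

Write $\alpha(z)=\sum_{d\in D}a_dz^d$. A linear relation among the rows of $\mathcal K_Y$ is a polynomial identity

$$\phi(z)\alpha(z)+\psi(z)=0,\qquad\operatorname{supp}\phi\subseteq R,\quad\operatorname{supp}\psi\subseteq E. \tag{5}$$

Given $\phi$, such a $\psi$ exists exactly when the coefficients of $\phi\alpha$ indexed by $C$ vanish. Define

$$M(a)=(a_{c-r})_{r\in R,\,c\in C},\qquad a_d:=0\text{ for }d\notin D.$$

Then **the outcome equation is identified if and only if $\det M(a)\ne0$.**

**Relation to the static setting.** Take $D=\{0,1,4,6\}$, $R=\{0,1,2,3\}$ and $C=\{1,3,6,7\}$. Then

$$M(a)=\begin{pmatrix}a_1&0&a_6&0\\a_0&0&0&a_6\\0&a_1&a_4&0\\0&a_0&0&a_4\end{pmatrix}.$$

The nonzero entries contain a perfect matching. So the four excluded instruments reach the four treatment lags along disjoint paths in the unrolled graph. Nevertheless, $(a_0a_4,\,-a_1a_4,\,-a_0a_6,\,a_1a_6)$ is a left null vector. The determinant vanishes identically, and the equation is never identified.

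## 5 The Generic Case

One might hope to repair path counting with a list of such cancellations. The next theorem shows that the list would have to account for all polynomial identities of branching programs.

**Theorem 2 (Universality of the IV triangle).** *From a branching program for $f(x_1,\dots,x_k)$, one can compute in deterministic polynomial time sets $R,C,D$ of polynomially bounded positive integers with $|R|=|C|$, and distinct lags $d_0,d_1^\pm,\dots,d_k^\pm\in D$, such that*

$$\det M(a)=\pm\,\mu(a)\;f\!\left(\frac{a_{d_1^+}a_{d_1^-}}{a_{d_0}^2},\ \dots,\ \frac{a_{d_k^+}a_{d_k^-}}{a_{d_0}^2}\right) \tag{6}$$

*for a Laurent monomial $\mu$.*

*Proof sketch.* The difficulty is that $M$ has no nonzero constant entries. Each lag added to connect two parts of a computation brings a free coefficient, which may destroy the cancellations in $f$.

We draw the program in a lattice, where the weight of a step depends only on its direction. Every edge is routed through all coordinate directions, in its own cyclic order. The different orders keep the routes disjoint. Since multiplication commutes, the routing weights contribute the same monomial to all paths with given endpoints. A linear projection then turns lattice points into lags. The full proof is in Appendix B.

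**Theorem 3 (Complexity of generic identifiability).** *Generic identifiability of an equation is equivalent to PIT under polynomial-time many-one reductions. In particular, it is decidable in randomized polynomial time. It is already PIT-hard for each of the following:*

1. *IV triangles;*
2. *acyclic graphs with all lags equal to one and a single instrument, which has no edge into the outcome;*
3. *IV triangles in which every series also depends on its own previous value;*
4. *IV triangles whose confounding is modeled by two hidden series of a finite-order VAR with independent white noises.*

*Proof.* By Proposition 1, the equation of $j$ is generically identifiable if and only if $\det(\mathcal K_j\mathcal K_j^\top)\not\equiv0$. Here we use that the stable coefficients form a nonempty open set. Each entry of $\mathcal K_j$ is a path sum in the graph unrolled over $np+1$ time steps, so it has a branching program of polynomial size. Substituting these into a branching program for the determinant gives the reduction to PIT.

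For hardness, the substitution in (6) maps vectors with nonzero entries onto $(\mathbb R\setminus\{0\})^k$: set $a_{d_i^+}=x_i$ and all other coefficients to one. Thus $\det M\not\equiv0$ if and only if $f\not\equiv0$. This proves case 1.

For case 2, let $L=\max(R+D)$ and form two directed paths

$$Z_0\to Z_1\to\dots\to Z_L,\qquad X_0\to X_1\to\dots\to X_L.$$

Add an edge $Z_{d-1}\to X_0$ with weight $g_d$ for each $d\in D$. Let the parents of $Y$ be

$$\mathcal T=\{X_r:r\in R\}\cup\{Z_h:h\in E\}.$$

Confound $Y$ with every series except $Z_0$. Then $\mathcal I_Y=\{Z_0\}$, and $Z_0\notin\mathcal T$.

Let $\pi_h$ and $\pi'_r$ be the products of the first $h$ and $r$ weights on the two paths. Then

$$H_{Z_hZ_0}=\pi_hz^h,\qquad H_{X_rZ_0}=\pi'_rz^r\sum_{d\in D}g_d\pi_{d-1}z^d. \tag{7}$$

For nonzero weights, the row relations are those of (5), up to scaling, with $a_d=g_d\pi_{d-1}$. These $a_d$ range over all nonzero values. So $\mathcal K_Y$ has full row rank generically if and only if $f\not\equiv0$.

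Cases 3 and 4 are proved in Appendix C. ∎

Generic identifiability of a single coefficient is equivalent to PIT under polynomial-time Turing reductions. For hardness, an equation is identifiable exactly when each of its coefficients is. Conversely, Proposition 1 asks whether deleting one row lowers the generic rank. A polynomial matrix $\mathcal K$ has generic rank at least $r$ exactly when $\det(U\mathcal KU')\not\equiv0$, where $U,U'$ consist of new variables and the product is $r\times r$.

**Corollary 4 (The Murota–Poljak problem).** *Structural output controllability is equivalent to PIT under polynomial-time many-one reductions. It is already PIT-hard for acyclic networks with one input, individual nodes as outputs, and only one node of in-degree greater than one.*

*Proof.* The reduction to PIT is the Gram determinant argument above. For hardness, delete $Y$ from the graph in case 2. Place the input at $Z_0$, take $\mathcal T$ as the outputs, and apply (7). ∎

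The restriction is sharp. In a directed tree driven at its root, every response is a monomial in $z$. The outputs are then controllable exactly when their depths are distinct. One merging node takes the problem from this rule to all of PIT.

**Consequences for graphical criteria.** A flow criterion certifies a negative answer by a cut. Suppose that failure of generic identifiability, or of structural output controllability, had certificates of any kind that could be checked in polynomial time. By Theorem 3 and Corollary 4, identically zero arithmetic formulas over $\mathbb Z$ would be recognizable in NP. Kabanets and Impagliazzo (2004) show that then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$, or the permanent has no polynomial-size arithmetic formulas.

The same barrier applies to a time-series version of trek separation. With unit white noise for $Z$, the matrix $M$ is the autocovariance submatrix $\operatorname{Cov}(X(t-r),Z(t-c))$.

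**Few regressors.** Our hard instances have many edges into the outcome. Without this feature, models of the same kind are tractable.

**Proposition 5 (A deterministic test).** *Suppose that the directed graph on $V$ is acyclic apart from self-loops, and that $j$ has $q\ge1$ incoming edges. Then generic identifiability of its equation can be decided deterministically in time $(n(p+1))^{O(q)}$.*

The proof is in Appendix D.

## 6 The Case of Arbitrary Nonzero Coefficients

Generic identifiability allows exceptional coefficient values. Ruling them out is harder. Recall that $\forall\mathbb R$ is the class of problems reducible to the truth of universal sentences over the reals. It contains coNP.

**Theorem 6 (Complexity of strong identifiability).** *Strong identifiability is $\forall\mathbb R$-complete, already in cases 1 and 2 of Theorem 3. Strong output controllability is $\forall\mathbb R$-complete, already for the networks of Corollary 4.*

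*Proof.* Deciding that an integer polynomial $g$ of degree at most four has no real zero is $\forall\mathbb R$-complete (see Schaefer & Štefankovič, 2017). Put $f(x,x')=g(x+x')$. This polynomial has a branching program of polynomial size, with integer coefficients built by doubling and addition. Every real number is a sum of two nonzero reals. Hence $g$ has a real zero exactly when $f$ has a zero with all coordinates nonzero.

Apply Theorem 2 to $f$. The monomial $\mu$ does not vanish at nonzero coefficients, and the substitution in (6) is onto. So $g$ has no real zero exactly when $\det M(a)\ne0$ for all $a$ with nonzero entries. The graphs in cases 1 and 2 are acyclic, so all their coefficient values are stable. Equations (5) and (7) now give all three hardness claims.

For membership, we express failure by an existential formula of polynomial size. Introduce variables for the coefficients, for their inverses, and for the path sums, which obey a quadratic recursion. Require a unit left null vector of the relevant matrix. For identifiability, also introduce the companion matrix $\Phi$ of the reduced form of (1). It is stable exactly when some $P=I+QQ^\top$ satisfies $P-\Phi P\Phi^\top=I$. ∎

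Thus neither strong property has a polynomial-time criterion unless $\mathrm P=\mathrm{NP}$.

## 7 Conclusion

In linear time series with regular confounding spectra, identifiability is a controllability condition, and a random choice of coefficients tests it. Since stationarity repeats coefficients over time, this condition can express arbitrary branching programs, even with three series. We neither construct nor rule out a general deterministic polynomial-time test. We have shown that one exists, for generic identifiability or for structural output controllability, if and only if PIT is in P. It remains open whether Proposition 5 extends to graphs with feedback between different series.

## A Genericity of Regular Spectra

Give spectra the norm of absolutely summable Fourier coefficients. Regularity means that a Gram determinant in $L^2$ of the unit circle is nonzero. This is an open condition.

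For density, assign a distinct positive multiple $\kappa$ of $2np+1$ to each unordered pair $u\sim v$, including the pairs with $u=v$. For $u<v$, set $\Omega^\circ_{uv}=z^\kappa$ and $\Omega^\circ_{vu}=z^{-\kappa}$. On the diagonal, set $\Omega^\circ_{uu}=z^\kappa+z^{-\kappa}$. All other entries are zero.

The functions $z^h\Omega^\circ_{uv}$ with $u\sim v$ and $|h|\le np$ have disjoint Fourier supports, so they are independent. The Gram determinant for $\Omega+\tau\Omega^\circ$ is therefore a polynomial in $\tau$ with nonzero leading coefficient. Hence $\Omega+\tau\Omega^\circ$ is admissible and regular for all small $\tau\ne0$.

## B Proof of Theorem 2

The proof has four steps.

### B.1 Step 1: Removing signs

Replace each vertex $u$ of the program by two vertices $(u,+)$ and $(u,-)$. An edge $u\to u'$ labeled $1$ or $x_i$ becomes the two edges $(u,\pm)\to(u',\pm)$ with the same label. An edge labeled $-1$ becomes the two edges $(u,\pm)\to(u',\mp)$ with label $1$.

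Put $s_1=(s,+)$, $t_1=(t,+)$ and $t_2=(t,-)$. Add a vertex $s_2$ with edges labeled $1$ to both $t_1$ and $t_2$.

Let $P(v,v')$ be the path polynomial of this acyclic graph. A path from $s_1$ ends in the positive copy exactly when its original has an even number of labels $-1$. Therefore

$$\det\big(P(s_i,t_j)\big)_{i,j=1,2}=P(s_1,t_1)-P(s_1,t_2)=f. \tag{8}$$

Number the vertices $1,\dots,\nu$ in topological order. Number the edges $1,\dots,m$, where $m\ge2$.

### B.2 Step 2: Drawing the graph in a lattice

Let $e_1,\dots,e_m$ be the standard basis of $\mathbb Z^m$, with indices read cyclically. Place vertex $v$ at $\bar v=2v(e_1+\dots+e_m)$.

For edge number $\varepsilon$, from $v$ to $v'$, draw a *wire* from $\bar v$ to $\bar v'$. It takes $2(v'-v)$ unit steps in direction $e_\varepsilon$, then equally many in direction $e_{\varepsilon+1}$, and so on. Its last leg has direction $e_{\varepsilon-1}$.

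*The wires meet only at their endpoints.* At an interior point $w$ of wire $\varepsilon$,

$$w_\varepsilon\ge w_{\varepsilon+1}\ge\dots\ge w_{\varepsilon-1},\qquad w_{\varepsilon-1}<w_\varepsilon.$$

Thus $w$ is not a vertex position, and $\varepsilon$ is the unique index at which its coordinates increase cyclically. So $w$ determines its wire.

*Two drawn points that differ by $e_j$ are consecutive on a wire.* Every drawn point has at most one odd coordinate. Of two points differing by $e_j$, one has an odd $j$th coordinate. That point lies strictly inside a leg of direction $e_j$. Its two lattice neighbors in that direction are its predecessor and successor on the wire.

We now insert the variables. Enlarge the lattice to $\mathbb Z^{m+k}$ with new basis vectors $b_1,\dots,b_k$. On each wire labeled $x_i$, choose one point with odd first coordinate and translate it by $b_i$. This replaces two consecutive steps $e_1,e_1$ by $e_1+b_i,\ e_1-b_i$.

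Let $\mathcal W$ be the resulting set of points, including all vertex positions. Put

$$\Sigma=\{e_1,\dots,e_m\}\cup\{e_1\pm b_i:1\le i\le k\}.$$

Projection to $\mathbb Z^m$ is injective on $\mathcal W$ and maps $\Sigma$ to the basis vectors. By the two observations above, for $w,w'\in\mathcal W$,

$$w'-w\in\Sigma\iff w'\text{ immediately follows }w\text{ on a wire}. \tag{9}$$

### B.3 Step 3: Computing the determinant

Introduce an indeterminate $a_\sigma$ for each $\sigma\in\Sigma_0:=\Sigma\cup\{0\}$, and put $a_\sigma=0$ otherwise. Define

$$J=(a_{w'-w})_{w,w'\in\mathcal W}=a_0(I-K).$$

By (9), $K$ is the adjacency matrix of the union of the wires, where a step $\sigma$ has weight $-a_\sigma/a_0$. This graph is acyclic. Hence $\det J=a_0^{|\mathcal W|}$, and $(I-K)^{-1}$ is the matrix of path sums.

Set

$$\eta=\prod_{j=1}^m\Big(\frac{a_{e_j}}{a_0}\Big)^2,\qquad\xi_i=\frac{a_{e_1+b_i}\,a_{e_1-b_i}}{a_{e_1}^2}.$$

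A wire from $v$ to $v'$ has an even number of steps, so the signs cancel. Its weight is $\eta^{v'-v}$ if its label is $1$, and $\eta^{v'-v}\xi_i$ if its label is $x_i$.

Every path between vertex positions is a concatenation of whole wires. The exponents of $\eta$ telescope along it, so

$$(J^{-1})_{\bar v,\bar v'}=a_0^{-1}\,\eta^{v'-v}\,P(v,v')(\xi).$$

Delete the rows $\bar t_1,\bar t_2$ and the columns $\bar s_1,\bar s_2$ from $J$, and call the result $J'$. Jacobi's identity for complementary minors and (8) give

$$\det J'=\pm\det J\cdot\det\big((J^{-1})_{\bar s_i,\bar t_j}\big)_{i,j}=\pm\,a_0^{|\mathcal W|-2}\,\eta^{\,t_1+t_2-s_1-s_2}\,f(\xi). \tag{10}$$

### B.4 Step 4: Turning lattice points into lags

Let $\mathcal B$ consist of the nonzero vectors of the forms $w'-w-\sigma$ and $\sigma-\sigma'$, with $w,w'\in\mathcal W$ and $\sigma,\sigma'\in\Sigma_0$. Since $|\mathcal W|=O(m^2\nu)$, this set has polynomial size.

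We construct an integer linear functional $\lambda$ that vanishes on no element of $\mathcal B$. Choose its coefficients in order from $\{1,\dots,|\mathcal B|+1\}$. When the $i$th coefficient is chosen, each vector whose last nonzero coordinate is the $i$th excludes at most one value. So a choice always remains.

Consequently, $\lambda$ is injective on $\mathcal W$ and on $\Sigma_0$. Moreover, for $w,w'\in\mathcal W$ and $\sigma\in\Sigma_0$,

$$\lambda(w')-\lambda(w)=\lambda(\sigma)\iff w'-w=\sigma.$$

Let $\Lambda=1+\max_{w\in\mathcal W\cup\Sigma_0}|\lambda(w)|$, which is polynomially bounded. Set

$$R=\Lambda+\lambda(\mathcal W\setminus\{\bar t_1,\bar t_2\}),\qquad C=2\Lambda+\lambda(\mathcal W\setminus\{\bar s_1,\bar s_2\}),\qquad D=\Lambda+\lambda(\Sigma_0).$$

Rename $a_\sigma$ as $a_{\Lambda+\lambda(\sigma)}$. Then $M(a)$ equals $J'$ up to the order of rows and columns. Equation (10) becomes (6), with $d_0=\Lambda+\lambda(e_1)$ and $d_i^\pm=\Lambda+\lambda(e_1\pm b_i)$. Every step runs in deterministic polynomial time. ∎

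## C Autocorrelation and Explicit Hidden Series

Let $R,C,D$ be the sets from Theorem 2, and keep the notation of (5).

**Case 3 of Theorem 3.** Use the lags $2D$ for $Z\to X$, the lags $2R\cup(2R+1)$ for $X\to Y$, and the lags $2E$ for $Z\to Y$. Add a self-loop of lag one to each series, with coefficient $\chi$ at $X$ and $\upsilon$ at $Y$. Let $\beta(z)$ and $\gamma(z)$ be the lag polynomials of $X$ and $Z$ in the outcome equation.

After division by $H_{ZZ}$, a row relation of $\mathcal K_Y$ reads

$$\frac{\phi(z)\alpha(z^2)}{1-\chi z}+\psi(z)+\frac{\delta z}{1-\upsilon z}\left(\frac{\beta(z)\alpha(z^2)}{1-\chi z}+\gamma(z)\right)=0.$$

Here $\operatorname{supp}\phi\subseteq2R\cup(2R+1)$, $\operatorname{supp}\psi\subseteq2E$ and $\delta\in\mathbb R$.

For generic coefficients, only the last term can have a pole at $1/\upsilon$, and it has one unless $\delta=0$. So $\delta=0$. Generically $\alpha(\chi^{-2})\ne0$, so $\phi=(1-\chi z)\tilde\phi$ for a polynomial $\tilde\phi$.

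Now $\tilde\phi(z)\alpha(z^2)=-\psi(z)$ is even, which forces $\tilde\phi$ to be even. Thus $\tilde\phi$ is the even part of $\phi$ and is supported on $2R$. We have obtained a solution of (5) in the variable $z^2$, and it is nonzero if the row relation is.

Conversely, every nonzero solution of (5) gives a nonzero row relation by these formulas. So the outcome equation is generically identifiable exactly when $\det M\not\equiv0$.

**Case 4 of Theorem 3.** Let $\rho=\max R$. Replace $X\leftrightarrow Y$ by two hidden white series $U,U'$, normalized to unit variance:

$$N_X(t)=\epsilon_X(t)+\kappa U(t-1),$$

$$N_Y(t)=\epsilon_Y(t)+\sum_{i=0}^\rho\big(v_iU(t-1-i)+w_iU'(t-1-i)\big).$$

The series $Z,\epsilon_X,\epsilon_Y,U,U'$ are independent Gaussian white noises with positive variances. In this case, competing parameters must belong to the same finite-dimensional model, and genericity refers to its parameters.

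Suppose $\det M(a)\ne0$. Any competing outcome residual must be uncorrelated with $Z$ at all lags. The differences of the outcome coefficients therefore satisfy (5), so they vanish.

Suppose instead that (5) has a nonzero solution and that $\kappa\ne0$. Add $\tau(\phi,\psi)$ to the outcome coefficients. The observed process is unchanged if the outcome noise becomes

$$N'_Y(t)=N_Y(t)-\tau\sum_{r\in R}\phi_rN_X(t-r).$$

It remains to represent the law of $(N_X,N'_Y)$ within the model. Write $v(z)$ and $w(z)$ for the loading polynomials. The spectrum $\Omega_{XX}$ is constant, and the new cross-spectrum is $\kappa v'(z)$ with

$$v'=v-\tau\,\Omega_{XX}\,\phi/\kappa,\qquad\deg v'\le\rho.$$

The function $\Omega'_{YY}-|v'|^2$ is a real even trigonometric polynomial of degree at most $\rho$. As $\tau\to0$, it converges uniformly to $\sigma_Y^2+|w|^2$, where $\sigma_Y^2=\operatorname{Var}\epsilon_Y>0$.

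For small $\tau$, the Fejér–Riesz theorem therefore writes it as $\sigma_Y^2/2+|w'|^2$ with a real polynomial $w'$ of degree at most $\rho$. The parameters $v',w',\sigma_Y^2/2$ give the required law. So the outcome equation is not identified. ∎

## D Proof of Proposition 5

Work over the field of rational functions in the coefficients. For an edge $e=(u,j,\ell)$, put $g_e(z)=(z^\ell H_{uw}(z))_{w\in\mathcal I_j}$. The entries of $\Delta g_e$ have degree at most $np$ in $z$, and $\Delta(z)$ is a nonzero polynomial in the coefficients at every integer $z$.

Hence the $q$ rows of $\mathcal K_j$ are independent exactly when

$$\det\big(g_e(z_i)_{w_i}\big)_{e,i}\not\equiv0 \tag{11}$$

for some pairs $(w_i,z_i)\in\mathcal I_j\times\{0,\dots,np\}$, $i=1,\dots,q$. We enumerate these choices and test each by the method of Raz and Shpilka (2005).

Order $V$ topologically. Column $w_i$ of $H(z_i)$ is obtained from the corresponding unit vector by the updates

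$$y_v\leftarrow\frac{y_v+\sum_{u<v}A_{vu}(z_i)\,y_u}{1-A_{vv}(z_i)},\qquad v=1,\dots,n.$$

At each update, multiply the whole vector by the denominator. This changes (11) by a nonzero factor. Update $v$ is now a matrix $B_v(z_i)$ whose entries are affine in the coefficients of equation $v$ alone.

The rescaled determinant is a fixed linear functional of $\mathbf B_n\cdots\mathbf B_1y^0$. Here $\mathbf B_v=\bigotimes_{i=1}^qB_v(z_i)$, and $y^0$ is the tensor product of the unit vectors. Each $\mathbf B_v$ has size $n^q$ and contains $(n(p+1))^{O(q)}$ monomials.

Let $\mathcal V_v$ be the span of the coefficient vectors of $\mathbf B_v\cdots\mathbf B_1y^0$. Different $\mathbf B_v$ involve disjoint variables. So $\mathcal V_v$ is spanned by the coefficient matrices of $\mathbf B_v$ applied to a basis of $\mathcal V_{v-1}$.

Select a basis from these vectors by Gaussian elimination. Each selected vector is a product of at most $n$ coefficient matrices applied to $y^0$, so its bit length stays within the stated bound. Finally, (11) holds exactly when the functional is nonzero on $\mathcal V_n$. ∎
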